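\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\Args}{\mathcal{A}}
\newcommand{\Contexts}{\mathcal{C}}
\newcommand{\Part}{\mathcal{P}}
\newcommand{\val}{\mathit{val}}

\title{From Contexts to Clauses: A Short Proof That\\ VAF-Representability Is Tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A context-dependent argumentation framework records which attacks succeed in which contexts. It is VAF-representable if this record can be explained by a single assignment of values to arguments, with one strict total order on the values per context. Sadowski and Chudziak proved that representability is decidable in $O(n^2k+nmk)$ time for $n$ arguments, $m$ attacks, and $k$ contexts. Their proof combines a partition criterion with repeated merging of strongly connected components. We give a simpler proof of the same bound that uses neither. Representability is equivalent to the satisfiability of a Horn formula of size $O(n^2k+nmk)$, and any model gives the orders by counting true variables. We also recover their partition criterion, and compute their finest partition within the same time.
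\end{abstract}

\noindent\textbf{Keywords:} abstract argumentation $\cdot$ value-based argumentation $\cdot$ Horn clauses

\section{Introduction}\label{sec:intro}

An abstract argumentation framework is a directed graph of arguments and attacks \cite{dung}. In a value-based argumentation framework (VAF), each argument carries a value, and an audience disregards an attack when it prefers the value of the target to that of the attacker \cite{benchcapon}. A context-dependent argumentation framework (CDAF) instead lists, for each context, the attacks that succeed there \cite{lens}.

Can a given list be explained by values and audiences? Sadowski and Chudziak \cite{source} call this problem \textsc{VAF-Representability}, and their main theorem solves it in $O(n^2k+nmk)$ time. They first use the order-extension theorem to characterise the partitions of the arguments that can serve as value classes. They then search for such a partition by merging classes in rounds, and justify the search with two invariants. We know of no other proof of their bound.

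We show that partitions can be left out of the proof. We write down what the attacks demand of the comparisons ``$a$ is valued at least as highly as $b$ in context $c$'', and add reflexivity, transitivity along attacks, and the rule that a tie passes to the next context. All of these are Horn clauses. Given a model, we rank each argument by the number of arguments it is at least as good as. A check of a single attack shows that this ranking works, and the running time is the size of the formula.

The ingredients have well-known sources. Dropping totality to turn order constraints into propositional Horn clauses is the method of Nebel and B\"urckert \cite{nebel}, who apply it to one temporal order. Coupling separate theories through the equalities they imply goes back to Nelson and Oppen \cite{nelson}; see \cite{bodirsky} for combinations of order constraints. Linear-time Horn satisfiability is due to Dowling and Gallier \cite{dowling}, and we prove the case we need. Building a transitive closure one edge at a time, and ranking elements by the sizes of their down-sets, are folklore. Within argumentation, Airiau et al.\ \cite{airiau} study when several frameworks arise from common attacks and individual value preferences, and Zaninotto et al.\ \cite{zaninotto} ask when a preference relation yields a given labelling. Our contribution is the encoding for this problem and the short proof it allows. No result of these papers is assumed.

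Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the whole proof of the time bound. Section~\ref{sec:partition} recovers the partition results of \cite{source}, and Section~\ref{sec:trace} gives an example. Section~\ref{sec:open} states an open problem.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}[\cite{lens}]
A \emph{CDAF} $D=\langle\Args,R,\Contexts,\delta\rangle$ consists of a finite set $\Args$ of arguments, a set $R\subseteq\Args\times\Args$ of attacks, a finite set $\Contexts\neq\emptyset$ of contexts, and a function $\delta\colon\Contexts\times R\to\{0,1\}$. An attack $(a,b)$ \emph{succeeds} in $c$ if $\delta(c,(a,b))=1$, and \emph{fails} in $c$ otherwise.
\end{definition}

Let $n=|\Args|$ and $m=|R|$. We take $\Contexts=\{1,\dots,k\}$ and read $k+1$ as $1$. We write $E=R\cup R^{-1}$, so $E$ is symmetric and $|E|\le 2m$. Self-attacks are allowed. Running times refer to the usual random-access machine, with $\delta$ given as a table.

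\begin{definition}[\cite{source}]\label{def:rep}
A \emph{representation} of $D$ consists of a finite set $V$, a map $\val\colon\Args\to V$, and a strict total order $\succ_c$ on $V$ for each context $c$, such that an attack $(a,b)\in R$ fails in $c$ iff $\val(b)\succ_c\val(a)$. If one exists, $D$ is \emph{VAF-representable}.
\end{definition}

We write $v\succeq_c v'$ for ``$v\succ_c v'$ or $v=v'$''. Since the orders are total, the condition says that $(a,b)$ succeeds in $c$ iff $\val(a)\succeq_c\val(b)$.

\section{Representability and Its Encoding}\label{sec:rep}

\subsection{The formula and the algorithm}\label{sec:main}

We use a Boolean variable $g_c(a,b)$ for every $c\in\Contexts$ and $a,b\in\Args$, with the intended meaning $\val(a)\succeq_c\val(b)$. A model is identified with its set of true variables.

\begin{definition}[comparison formula]\label{def:formula}
The formula $H_D$ has the following clauses for each context $c$.
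\begin{itemize}
\item[(H1)] \emph{Reflexivity:} $g_c(a,a)$, for $a\in\Args$.
\item[(H2)] \emph{Transitivity:} $g_c(a,b)\wedge g_c(b,u)\to g_c(a,u)$, for $(a,b)\in E$ and $u\in\Args$.
\item[(H3)] \emph{Shared ties:} $g_c(a,b)\wedge g_c(b,a)\to g_{c+1}(a,b)$, for $(a,b)\in E$.
\item[(H4)] \emph{Outcomes:} for $(a,b)\in R$, the clause $g_c(a,b)$ if the attack succeeds in $c$, and the two clauses $g_c(b,a)$ and $\neg g_c(a,b)$ if it fails in $c$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:horn}
A CDAF $D$ is VAF-representable iff $H_D$ is satisfiable.
\end{theorem}

\begin{proof}
Given a representation, give the variables their intended meaning. Clauses (H1) and (H2) hold in any order, the premises of (H3) force $\val(a)=\val(b)$, and (H4) is Definition~\ref{def:rep}.

Conversely, let $M$ be a model. Put
\[
X_c(a)=\{u\in\Args: g_c(a,u)\in M\},
\qquad
\val_M(a)=\bigl(X_1(a),\dots,X_k(a)\bigr).
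\]
Let $V$ be the set of these tuples. Let $\succ_c$ sort $V$ by the size of the $c$-th entry, larger first, using any fixed order of $V$ when the sizes agree. For $(a,b)\in E$ we have
\begin{equation}\label{eq:key}
g_c(a,b)\in M \iff X_c(a)\supseteq X_c(b),
\end{equation}
by (H2) from left to right, and from right to left because $b\in X_c(b)$ by (H1).

Now take an attack $(a,b)$ and a context $c$, and apply \eqref{eq:key} to (H4). If the attack fails, then $X_c(b)\supsetneq X_c(a)$, so $\val_M(b)\succ_c\val_M(a)$. If it succeeds, then $X_c(a)\supseteq X_c(b)$. A strict inclusion gives $\val_M(a)\succ_c\val_M(b)$. An equality gives $X_{c+1}(a)=X_{c+1}(b)$, by \eqref{eq:key} and (H3) for both $(a,b)$ and $(b,a)$. It therefore passes to every context, and $\val_M(a)=\val_M(b)$. In each case the attack has the required outcome.
\end{proof}

Every clause of $H_D$ is a literal or an implication with two premises. Algorithm~\ref{alg:rep} is the standard propagation procedure for such formulas \cite{dowling}.

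\begin{algorithm}[h]
\caption{Testing the comparison formula of a CDAF $D$}\label{alg:rep}
\begin{algorithmic}[1]
\State build $H_D$, listing for each variable the implications that have it as a premise
\State mark and enqueue each variable that is a positive unit clause
\While{the queue is non-empty}
  \State dequeue a variable $g$
  \ForAll{implications listed for $g$}
    \State if both premises are marked and the conclusion is not, mark and enqueue the conclusion
  \EndFor
\EndWhile
\State accept iff no clause $\neg g$ has $g$ marked
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~2]{source}}]\label{thm:time}
Whether a CDAF with $n$ arguments, $m$ attacks, and $k$ contexts is VAF-representable can be decided in $O(n^2k+nmk)$ time.
\end{theorem}

\begin{proof}
By induction, each marked variable is true in every model, so there is no model if the algorithm rejects. The final marked set satisfies the positive unit clauses and all implications, so it is a model, indeed the least one, if the algorithm accepts. Theorem~\ref{thm:horn} gives correctness.

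There are $n^2k$ variables and at most $(n+2nm+4m)k$ clauses. Each variable is enqueued at most once, so each implication is inspected at most twice.
\end{proof}

\paragraph{Comparison with the merging proof.} Both proofs use the fact that a tie forced in one context holds in all of them. Here that fact is the clause (H3). In \cite{source} it drives a four-phase algorithm, two phases of which its authors note to be redundant. Even without those two, the argument needs a partition criterion, order extension, a refinement invariant, linear-time strongly connected components on changing quotient graphs, and a bound on the number of rounds. The proof above replaces these by \eqref{eq:key} and unit propagation. The price is memory: we store the whole formula, whereas merging needs only $O((n+m)k)$ space.

\subsection{The finest partition}\label{sec:partition}

Sadowski and Chudziak also characterise representability by partitions, and their algorithm outputs the finest suitable one. Theorem~\ref{thm:time} did not need these facts, but both follow from the formula.

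Let $\Part$ be a partition of $\Args$, and let $[a]$ denote the class of $a$. Each attack $(a,b)$ with $[a]\neq[b]$ contributes one pair to a relation $\rhd_c$ on $\Part$: the pair $[a]\rhd_c[b]$ if it succeeds in $c$, and $[b]\rhd_c[a]$ if it fails.

\begin{definition}[\cite{source}]
The partition $\Part$ is \emph{value-consistent} if, in every context $c$:
\begin{itemize}
\item[(I)] attacks within a class succeed;
\item[(U)] attacks in the same direction between two distinct classes have the same outcome;
\item[(C)] attacks in opposite directions between two distinct classes have opposite outcomes;
\item[(A)] $\rhd_c$ has no cycle.
\end{itemize}
\end{definition}

\begin{theorem}[{\cite[Theorem~1 and Algorithm~1]{source}}]\label{thm:partition}
The VAF-representable CDAFs are exactly those with a value-consistent partition. For such a CDAF, some value-consistent partition refines all the others. This partition, and a representation whose value classes it forms, can be computed in $O(n^2k+nmk)$ time.
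\end{theorem}

\begin{proof}
Given a representation, group the arguments by value, as in \cite{source}. Equal values give (I). An attack $(a,b)$ between distinct classes succeeds in $c$ iff $\val(a)\succ_c\val(b)$. This gives (U) and (C), and embeds $\rhd_c$ in $\succ_c$, which gives (A).

Given a value-consistent $\Part$, let $M_\Part$ contain $g_c(a,b)$ iff a possibly empty $\rhd_c$-path leads from $[a]$ to $[b]$. Then (H1) and (H2) hold. By (A),
\begin{equation}\label{eq:tie}
g_c(a,b),\ g_c(b,a)\in M_\Part \implies [a]=[b],
\end{equation}
which gives (H3). The positive clauses of (H4) hold by the definition of $\rhd_c$. A failing attack has $[a]\neq[b]$ by (I), so its negative clause holds by \eqref{eq:tie}. Thus $M_\Part$ is a model, and $D$ is representable by Theorem~\ref{thm:horn}.

Let $M$ be the least model, as computed by Algorithm~\ref{alg:rep}. The classes of $\val_M$ form a value-consistent partition, by the first paragraph. If $\val_M(a)=\val_M(b)$, then $g_1(a,b),g_1(b,a)\in M$ by (H1). For every value-consistent $\Part$ we have $M\subseteq M_\Part$, so \eqref{eq:tie} puts $a$ and $b$ in one class of $\Part$. Hence the partition by $\val_M$ refines $\Part$.

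Finally, the tuples $\val_M(a)$ are $n$ strings of $nk$ bits. Radix sort groups equal ones in $O(n^2k)$ time. Computing and sorting the sizes $|X_c(a)|$ takes $O(n^2)$ time per context.
\end{proof}

\subsection{A worked trace}\label{sec:trace}

We use the instance of \cite[Section~3.2]{source}. It has two contexts and the attacks
\[
(w,x),\quad (x,w),\quad (x,y),\quad (y,z),\quad (z,x).
\]
The only failure is that of $(x,y)$ in context 2. Two implications refute the formula.
\begin{enumerate}
\item \emph{Transitivity.} The unit clauses $g_1(y,z)$ and $g_1(z,x)$ give $g_1(y,x)$.
\item \emph{Shared ties.} With the unit clause $g_1(x,y)$, this gives $g_2(x,y)$. But $\neg g_2(x,y)$ is a clause.
\end{enumerate}

Now let $(y,z)$ also fail in context 1. The formula becomes satisfiable, and Table~\ref{tab:model} shows its least model. The distinct rows are the three values. Comparing sizes gives $\val_M(z)\succ_1\val_M(x)\succ_1\val_M(y)$ and $\val_M(y)\succ_2\val_M(z)\succ_2\val_M(x)$.

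\begin{table}[h]
\caption{The least model of the modified instance.}\label{tab:model}
\centering
\begin{tabular}{lll}
\toprule
Argument $a$ & $X_1(a)$ & $X_2(a)$\\
\midrule
$w$, $x$ & $\{w,x,y\}$ & $\{w,x\}$\\
$y$ & $\{y\}$ & $\{w,x,y,z\}$\\
$z$ & $\{w,x,y,z\}$ & $\{w,x,z\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Open Problems}\label{sec:open}

Our proof matches the bound of \cite{source} and does not improve it. Only (H2) contributes more than $O((n+m)k)$ clauses. We do not know whether representability can be decided in $O((n+m)k)$ time, through a smaller encoding or by other means.

\section{Conclusion}

VAF-representability is the satisfiability of four families of Horn clauses. Any model supplies the values, and counting supplies the orders. Unit propagation then gives the $O(n^2k+nmk)$ bound of Sadowski and Chudziak, and the least model gives their finest value-consistent partition.

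\end{document}
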